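\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Tightest Tractable Enclosures from Jacobian Bounds for Diffusely Coupled Networks, with Applications to Reachability and Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed-monotone reachability methods work from bounds on the Jacobian of a vector field and from its values at finitely many points. This paper determines how tight \emph{any} method can be with this information, for discrete-time, time-varying systems with $n$ states whose off-diagonal Jacobian entries, and the finite bounds on them, are $O(1/n)$. For every such system, fixed horizon and fixed tolerance, the threshold is the reachable interval of a \emph{mean-field embedding system}. Polynomially many suitable evaluations certify it, and any improvement beyond the tolerance takes exponentially many. For one-sided bounds, the evaluation points are found in polynomial time. For large-degree networks of which only the Jacobian signs are known, we prove that the classical tight embedding, wrapping effect included, cannot be improved with a number of evaluations that is subexponential in the degree. This holds for time-invariant systems in continuous time, and in discrete time with a nonnegative diagonal. Finally, the distance from the Jacobian to its nearer bound gives a sufficient condition for a tractable convergent interval observer, with a converse for a class of linear plants.
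\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{uaranteed} enclosures of reachable sets underlie safety verification and set-valued estimation. Mixed-monotone embeddings are among the few methods that scale to large nonlinear systems, because they ask little of the vector field: bounds on its Jacobian, and its values at some points in each step. The price is conservatism. Part of it arises within one step. The rest accumulates because each image is enclosed in a new interval, which is known as the wrapping effect.

One may hope to remove this loss with a better decomposition function, a richer set representation or well-chosen redundant variables. We ask how much of the loss is instead due to the \emph{information}. Given Jacobian bounds and a tractable number of evaluations, what is the tightest enclosure that any method can guarantee for a given system?

\emph{Literature review.} Embedding systems go back to M\"uller \cite{muller} and are now studied through mixed monotonicity \cite{coogan}. Tight decomposition functions were identified in \cite{yangtight,abatetight}, and computable ones were built from Jacobian bounds in \cite{yangsuff,ky,jhc}. Our starting point is the work of Khajenejad and Yong \cite{ky}, who allow each Jacobian entry to be bounded on either side only and find the tightest member of a family of remainder-form decomposition functions. Baumann \cite{baumann} had found the best expansion point for centered forms. These optimality results compare one-step bounds or embeddings of a prescribed kind. They leave open what can be gained over many steps from redundancy \cite{shen}, other coordinates \cite{abatetrans}, polytopes \cite{hc} or subdivision.

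The values that a function with bounded slopes can take, given data, are classical \cite{mcshane,milanese,jin}. Exponential worst-case lower bounds are known for approximating monotone functions \cite{hnw} and for reachability from random samples \cite{liu}, and \cite{huang} bounds the width that scarce data force on a given plan. The closest work in spirit is on the instance-dependent complexity of certified Lipschitz optimization \cite{bcg,zhao}. It treats a single scalar function, and its upper and lower bounds differ by dimension-dependent factors, which are exponential in \cite{bcg}. We know of no earlier result that locates the boundary between polynomial and exponential cost for an individual dynamical system.

\emph{Contribution.} We locate this boundary for networks in which each link is weak, although the total coupling may be strong.
\begin{enumerate}[1)]
\item For discrete-time, time-varying systems with off-diagonal slopes and finite bounds of order $1/n$, we introduce a mean-field embedding system. For a fixed horizon and tolerance, its reachable interval can be certified with $n^{O(1)}$ evaluations, and improving on it takes $e^{\Omega(n)}$ (Theorem \ref{thm:main}, Corollary \ref{cor:free}). State constraints are allowed. For one-sided bounds the construction is a polynomial-time algorithm. For two-sided bounds, finding the points requires global optimization.
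\item If only Jacobian signs are known and the degree is large, the classical embedding is optimal for \emph{every} such system (Theorem \ref{thm:jss}; in discrete time the diagonal must be nonnegative). In the dense discrete-time case, a program for the vector field does not help in general unless $\mathrm{NP}=\mathrm{RP}$ (Proposition \ref{prop:np}).
\item A \emph{slack matrix} $S$ governs long horizons. If its row sums are below one, a detectable plant with aggregated linear outputs has a tractable convergent interval observer. For linear plants with diagonal entries in $[0,1]$, row sums above one are an obstruction (Theorem \ref{thm:slack}).
\end{enumerate}
Two known ideas are used. The lower bounds hide a local modification of the function, as in \cite{hnw,bcg}. Here the modifications must be chained into an entire trajectory. The upper bound adapts the boosting argument of \cite{ttv} to product laws on paths, and is related to the mean-field decompositions in \cite{eldan}.

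\section{Background and Problem Formulation}
\subsection{Notation}
Throughout, $n\ge2$, $\|\cdot\|$ is the $\ell_\infty$-norm or its induced matrix norm, $\B\triangleq[-1,1]^n$, and $d(\cdot)$ is the $\ell_\infty$-diameter. The interval hull of a set is the smallest closed box that contains it. We write $[r]_+\triangleq\max(r,0)$, and $x_{i:\zeta}$ is $x$ with its $i$-th entry replaced by $\zeta$. All random variables take finitely many values, and $\mathrm{TV}$ is the total variation distance, with values in $[0,1]$.

\subsection{Definitions and Preliminaries}
\begin{defn}[Either-Sided Jacobian Bounds]
Let $a_{ij}\in[-\infty,\infty)$ and $b_{ij}\in(-\infty,\infty]$ satisfy $a_{ij}\le b_{ij}$, with at least one of the two finite, as in \cite{ky}. Put
\[
\psi_{ij}(r)\triangleq\begin{cases}b_{ij}r,&r>0,\\0,&r=0,\\a_{ij}r,&r<0,\end{cases}\qquad
\psi_i(x)\triangleq\sum_{j}\psi_{ij}(x_j).
\]
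The class $\F$ consists of all $f:\R^n\to\R^n$ with
\begin{equation}\label{eq:class}
f_i(x)-f_i(q)\le\psi_i(x-q),\quad\forall x,q,i.
\end{equation}
The bounds are \emph{one-sided} if exactly one of $a_{ij},b_{ij}$ is finite for all $j\ne i$.
\end{defn}
For Lipschitz $f$, \eqref{eq:class} means $a_{ij}\le\partial_jf_i\le b_{ij}$ almost everywhere. Each $\psi_i$ is subadditive. The substitution $f(x)\mapsto-f(-x)$ preserves $\F$ and exchanges upper with lower bounds, so we usually prove only the upper half of a symmetric statement.

\begin{prop}[Interpolation, cf. \cite{mcshane,milanese}]\label{prop:interp}
Let $f\in\F$, $x\in\R^n$ and $y\ge f_i(x)$. Then
\begin{equation}\label{eq:cone}
\tilde f_i(q)\triangleq\max\{f_i(q),\,y-\psi_i(x-q)\}
\end{equation}
satisfies \eqref{eq:class} and $\tilde f_i(x)=y$. Consequently, the members of $\F$ that agree with $f$ at finitely many points $q$ take at $x$, independently in each row, exactly the values in
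\begin{equation}\label{eq:env}
\Big[\max_q\{f_i(q)-\psi_i(q-x)\},\ \min_q\{f_i(q)+\psi_i(x-q)\}\Big].
\end{equation}
\end{prop}
\begin{proof}
Subadditivity gives $\psi_i(x-q')\le\psi_i(x-q)+\psi_i(q-q')$, and hence \eqref{eq:class} for $\tilde f_i$. Moreover, $\tilde f_i(q)=f_i(q)$ if and only if $y\le f_i(q)+\psi_i(x-q)$. Values outside \eqref{eq:env} violate \eqref{eq:class}.
\end{proof}

\begin{prop}[Hoeffding \cite{hoeffding}]\label{prop:hoef}
Let $X_j$ be independent, with values in intervals of lengths $\ell_j$. Then $\log\E e^{\eta(X_j-\E X_j)}\le\eta^2\ell_j^2/8$ for all $\eta$. The sum $\sum_jX_j$ deviates from its mean by at least $\delta$ in a given direction with probability at most $\exp(-2\delta^2/\sum_j\ell_j^2)$.
\end{prop}

\subsection{Modeling Framework and Problem Statement}
We consider, over a horizon $T\ge1$, the constrained system
\begin{equation}\label{eq:sys}
x_{t+1}=f_t(x_t)+w_t,\quad w_t\in W\triangleq[\underline w,\overline w],\quad x_t\in\Omega_t,
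\end{equation}
where $\Omega_0,\dots,\Omega_T$ are known intervals. The dependence on $t$ accounts for known inputs, and no relation between different $f_t$ is assumed. An observation $y_t=\nu(x_t)+v_t$ is included by appending it to the state at time $t+1$ and constraining that entry to the measured value. The assumptions below then refer to the enlarged system.

\begin{assumption}\label{as:class}
The bounds $a_{ij},b_{ij}$ are known, and $f_t\in\F$ for all $t$.
\end{assumption}
\begin{assumption}[Diffuse Coupling]\label{as:diff}
For some $K\ge1$, with $\lambda_{ii}=K$ and $\lambda_{ij}=K/n$ for $j\ne i$, each finite bound $a_{ij}$ or $b_{ij}$ has modulus at most $\lambda_{ij}$, and
\[
|f_{t,i}(x)-f_{t,i}(x')|\le\textstyle\sum_j\lambda_{ij}|x_j-x'_j|.
\]
\end{assumption}
This is the usual scaling of dense oscillator, epidemic and population networks, with strong nonlinear self-dynamics allowed. The last inequality describes the actual system. It is not given to the analyst, whose enclosure must be valid for all of $\F$.

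\begin{defn}[Guaranteed Enclosure]
Let $Q$ be a finite set of pairs $(t,q)$. A sequence $x_0,\dots,x_T$ is \emph{compatible} with $Q$ if it satisfies \eqref{eq:sys} for some $\tilde f_t\in\F$ with $\tilde f_t(q)=f_t(q)$ for all $(t,q)\in Q$. The interval hull of all compatible $x_t$ is denoted by $E_t(Q)$.
\end{defn}
Any valid method that uses only the bounds and the evaluations in $Q$ returns a set whose interval hull contains $E_t(Q)$. This is so whatever its set representation, auxiliary variables or computing time.

\begin{problem}\label{pr:1}
For a given system, find how small $E_t(Q)$ can be when $Q$ is \emph{tractable}, i.e., of size polynomial in $n$.
\end{problem}
\begin{problem}\label{pr:2}
Find conditions under which polynomially many evaluations per step do, or do not, suffice for a convergent interval observer.
\end{problem}

\section{Main Results}
\subsection{Mean-Field Embedding Systems}
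A decomposition function bounds $\psi_i(x-q)$ by its worst case over an interval. We replace this worst case by an average under a product law, and make the law the state of the embedding.

\begin{defn}[Mean-Field Decomposition Functions]
For a random vector $\xi$ with independent entries and $\zeta\in\R$, let
\begin{equation}\label{eq:mf}
\begin{aligned}
\overline f_i(\zeta;\xi)&\triangleq\inf_{q\in\R^n}\{f_i(q)+\E\psi_i(\xi_{i:\zeta}-q)\},\\
\underline f_i(\zeta;\xi)&\triangleq\sup_{q\in\R^n}\{f_i(q)-\E\psi_i(q-\xi_{i:\zeta})\}.
\end{aligned}
\end{equation}
\end{defn}
These numbers depend on $\xi$ only through its law. By \eqref{eq:class}, $\underline f_i(\zeta;\xi)\le\E f_i(\xi_{i:\zeta})\le\overline f_i(\zeta;\xi)$.

\begin{defn}[Mean-Field Embedding System]
For $\varepsilon\in\R$, an \emph{$\varepsilon$-solution} consists of $n$ independent random scalar paths $(\xi_{0,i},\dots,\xi_{T,i})$ such that, with probability one, $\xi_t\in\Omega_t$ for all $t$ and, for all $i$ and $t<T$,
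\begin{equation}\label{eq:emb}
\begin{aligned}
\xi_{t+1,i}&\le\overline f_{t,i}(\xi_{t,i};\xi_t)+\overline w_i+\varepsilon,\\
\xi_{t+1,i}&\ge\underline f_{t,i}(\xi_{t,i};\xi_t)+\underline w_i-\varepsilon.
\end{aligned}
\end{equation}
The interval hull of the supports of $\xi_t$, over all $\varepsilon$-solutions, is denoted by $M^\varepsilon_t$.
\end{defn}
Thus $\varepsilon$ only loosens or tightens the disturbance bounds. The following theorem solves Problem \ref{pr:1}.

\begin{thm}[Tightest Tractable Enclosure]\label{thm:main}
Let Assumptions \ref{as:class} and \ref{as:diff} hold, with $d(\Omega_t)\le D$ for all $t$. Let $0<\varepsilon\le D$, $\gamma\triangleq KD/\varepsilon$ and $R\triangleq\lfloor9(T+1)\gamma^2\log(58\gamma)\rfloor$.
\begin{enumerate}[(i)]
\item Some $Q$ with $|Q|\le(84nT\gamma)^{R+1}$ satisfies
\[
E_t(Q)\subseteq M_t^{\varepsilon}+\varepsilon\B,\quad\forall t\le T.
\]
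For one-sided bounds and fixed $T$ and $\gamma$, Algorithm \ref{alg} finds $Q$, and an interval between these two sets, in polynomially many operations.
\item If $n\ge12\gamma$, then every $Q$ with
\begin{equation}\label{eq:budget}
2n|Q|<\exp\Big(\frac{n}{512\,\gamma^4T^2}\Big)
\end{equation}
satisfies $E_t(Q)\supseteq M_t^{-\varepsilon}$ for all $t\le T$. Indeed, each possible value of an entry $\xi_{t,i}$ of a $(-\varepsilon)$-solution equals $x_{t,i}$ for some compatible sequence.
\end{enumerate}
\end{thm}

Rescaling the state leaves the Jacobian bounds unchanged, so we take $D=1$ in the proof. We first collect three properties of \eqref{eq:mf}, omitting the index $t$. Let $e^i\in\{\pm1\}^n$ have $e^i_j=1$ exactly when $a_{ij}$ is finite.

\begin{lem}\label{lem:basic}
Let Assumptions \ref{as:class} and \ref{as:diff} hold.
\begin{enumerate}[(a)]
\item Let $[l,u]$ be the interval hull of the support of $\xi_{i:\zeta}$. The infimum in \eqref{eq:mf} is attained at some $q\in[l,u]$, called an \emph{upper anchor}, with $q_j=u_j$ if $b_{ij}=\infty$ and $q_j=l_j$ if $a_{ij}=-\infty$.
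\item If $\|x-x'\|\le h$, then for all $q$,
\begin{multline}\label{eq:shift}
f_i(q+he^i)+\psi_i(x-q-he^i)\\ \le f_i(q)+\psi_i(x'-q)+6Kh.
\end{multline}
Hence $\overline f_i(\zeta;\xi)\le\overline f_i(\zeta';\xi')+6Kh$ if $|\zeta-\zeta'|\le h$ and $\|\xi-\xi'\|\le h$ surely.
\item Suppose that the support of each $\xi'_j$ lies in that of $\xi_j$, and that their diameters are $d'_j\le d_j\le1$. Then
\[
\overline f_i(\zeta;\xi)\le\overline f_i(\zeta;\xi')+\frac Kn\sum_j\big(\mathrm{TV}(\xi_j,\xi'_j)+2(d_j-d'_j)\big).
\]
\end{enumerate}
The symmetric statements hold for $\underline f_i$ and lower anchors.
\end{lem}
\begin{proof}
(a) Suppose that the objective is finite and $q_j>u_j$. Replacing $q_j$ by $u_j$ adds at most $\psi_{ij}(u_j-q_j)$ to $f_i(q)$ and subtracts exactly this amount from the expectation. The case $q_j<l_j$ is the same. Within $[l,u]$, the objective is finite precisely on the stated face, where it is continuous.

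(b) The number $x_j-x'_j-he^i_j$ has modulus at most $2h$ and lies on a half-line where $\psi_{ij}$ is finite. Since $\sum_j\lambda_{ij}\le2K$, we get $\psi_i(x-x'-he^i)\le4Kh$ and $f_i(q+he^i)\le f_i(q)+2Kh$. Subadditivity gives \eqref{eq:shift}. Taking expectations gives the second claim.

(c) Take an anchor $q'$ for $\xi'$. For each $j\ne i$ with an infinite bound, move $q'_j$ to the corresponding endpoint of the support of $\xi_j$, and call the result $q$. Entry $j$ moves by at most $d_j-d'_j$, so each of the two terms of the objective for $\xi'$ grows by at most $\frac Kn\sum_j(d_j-d'_j)$. Now $\psi_{ij}(\cdot-q_j)$ is finite on the support of $\xi_j$ and varies there by at most $K/n$. Replacing $\xi'_j$ by $\xi_j$ therefore costs at most $\frac Kn\mathrm{TV}(\xi_j,\xi'_j)$.
\end{proof}

For one-sided bounds, part (a) makes the anchors explicit vertices. Let $H_{ij}$ be the finite bound for $j\ne i$, let $H_{ii}=0$, and put $g(x)\triangleq f(x)-Hx$. Then $g_i$ is monotone in each $x_j$ with $j\ne i$, and
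\begin{equation}\label{eq:closed}
\overline f_i(\zeta;\xi)=\max_{[l,u]}g_i+(H\E\xi)_i,\quad
\underline f_i(\zeta;\xi)=\min_{[l,u]}g_i+(H\E\xi)_i.
\end{equation}
This is a remainder form as in \cite{ky}, with one difference: the linear remainder \emph{translates} the interval and does not widen it.

\subsection{An Algorithm that Attains the Bound}
Let $\delta\triangleq\varepsilon/3$ and $h\triangleq\delta/(7K)$. In the $i$-th side of $\Omega_t$, choose a grid $G_{t,i}$ of at most $1/h=21\gamma$ points such that every point of the side is within $h$ of the grid. Algorithm \ref{alg} grows a tree whose nodes are product laws $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_i$ is a law on paths $\pi\in G_{0,i}\times\dots\times G_{T,i}$. Let $d_{t,i}(\mu)$ be the diameter of the support of $\pi_t$ under $\mu_i$.

\begin{algorithm}[t]
\caption{Mean-Field Enclosure}\label{alg}
\small
The root is the uniform law. At each node $\mu$ of depth at most $R$, with $\xi\sim\mu$, do the following.
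\begin{enumerate}[1)]
\item \emph{Evaluate.} For all $t<T$, $i$ and $\zeta\in G_{t,i}$, take an anchor $q$ of $\overline f_{t,i}(\zeta;\xi_t)$ and evaluate $f_t$ at $q$ and $q+he^i$. Record the \emph{test} $\varphi_j(\pi)\triangleq\psi_{ij}(\pi_t-q_j)$ for $j\ne i$, with $\varphi_i\triangleq0$. Do the same for a lower anchor, using $q-he^i$ and $\psi_{ij}(q_j-\pi_t)$.
\item \emph{Tilt.} For each test, create the child with
\[
\mu'_j(\pi)\propto\mu_j(\pi)\exp\big(4\delta n\varphi_j(\pi)/K^2\big)
\]
on the support of $\mu_j$.
\item \emph{Prune.} Let $P_i$ be the set of paths in the support of $\mu_i$ that satisfy \eqref{eq:emb}, computed under $\mu$, with $2\delta$ in place of $\varepsilon$. If no $P_i$ is empty, let $\mu'_i$ be $\mu_i$ conditioned on $P_i$, and
\[
\Delta\triangleq\frac1n\sum_i\Big(\log\frac1{\mu_i(P_i)}+\sum_t\big(d_{t,i}(\mu)-d_{t,i}(\mu')\big)\Big).
\]
If $\Delta\le\delta/(2K)$, \emph{accept} $\mu'$. Otherwise create the child $\mu'$.
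\end{enumerate}
For each $t$, return the interval hull of the time-$t$ supports of all accepted laws, enlarged by $h\B$.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $Q$ be the set of all evaluations. A node makes at most $84nT\gamma$ of them and has at most $42nT\gamma+1$ children, so $|Q|\le(84nT\gamma)^{R+1}$. For one-sided bounds the anchors are explicit, and a node stores $n$ laws on at most $(21\gamma)^{T+1}$ paths each. This gives the operation count.

\emph{Accepted laws are $\varepsilon$-solutions.} Conditioning changes $\mu_i$ by $1-\mu_i(P_i)\le-\log\mu_i(P_i)$ in total variation. By Lemma \ref{lem:basic}(c), passing from $\mu$ to $\mu'$ tightens each inequality in \eqref{eq:emb} by at most $2K\Delta\le\delta$. Hence \eqref{eq:emb} holds under $\mu'$ with $3\delta=\varepsilon$.

\emph{Every compatible sequence is covered.} Let $x$ be compatible with $Q$ through $\tilde f$. Round it to the grids to obtain $\hat x$, whose $i$-th path we denote by $\hat x^i$. For a node that gives positive mass to $\hat x$, define
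\[
\Phi(\mu)\triangleq\frac1n\sum_i\Big(\log\frac1{\mu_i(\hat x^i)}+\sum_td_{t,i}(\mu)\Big)\ge0.
\]
At the root, $\Phi\le(T+1)(\log(21\gamma)+1)\le(T+1)\log(58\gamma)$. We show that each such node either accepts a law with $\hat x$ in its support, or has a child with $\hat x$ in its support at which $\Phi$ is smaller by at least $\delta^2/K^2=1/(9\gamma^2)$.

Suppose first that some test has
\begin{equation}\label{eq:fail}
\textstyle\sum_j\big(\varphi_j(\hat x^j)-\E_{\mu_j}\varphi_j\big)>\delta.
\end{equation}
On the support of $\mu_j$, the function $n\varphi_j$ is finite and varies by at most $K$. The tilt preserves supports. By Proposition \ref{prop:hoef} with $\eta=4\delta/K^2$, it lowers $\Phi$ by at least $\eta\delta-\eta^2K^2/8=2\delta^2/K^2$.

Suppose next that no test satisfies \eqref{eq:fail}. Let $q$ be the upper anchor for $t$, $i$ and $\zeta=\hat x_{t,i}$, so that $q_i=\hat x_{t,i}$. Since $\tilde f_t$ and $f_t$ agree at $q+he^i$, \eqref{eq:class} and \eqref{eq:shift} give
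\begin{align*}
\tilde f_{t,i}(x_t)&\le f_{t,i}(q)+\psi_i(\hat x_t-q)+6Kh\\
&\le\overline f_{t,i}(\hat x_{t,i};\xi_t)+\delta+6Kh.
\end{align*}
Also $\hat x_{t+1,i}\le\tilde f_{t,i}(x_t)+\overline w_i+h$, and $6Kh+h\le\delta$. With the symmetric bound, this shows $\hat x^i\in P_i$ for all $i$. So the pruned law has $\hat x$ in its support and lowers $\Phi$ by exactly $\Delta$. Either it is accepted, or $\Delta>\delta/(2K)\ge\delta^2/K^2$.

Since $\Phi\ge0$, acceptance occurs at depth at most $R$. The returned interval therefore contains $E_t(Q)$, and it lies in $M^\varepsilon_t+\varepsilon\B$.
\end{proof}

\begin{rem}\label{rem:sound}
The covering argument uses the Lipschitz property of $f$ only through $|f_{t,i}(q\pm he^i)-f_{t,i}(q)|\le2Kh$ at evaluated points. The algorithm can check this and return the trivial enclosure if it fails. It is then valid for every member of $\F$.
\end{rem}

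\subsection{The Lower Bound}
We draw a sample of a mean-field solution and bend $f$ so that the sample becomes a trajectory. A given evaluation detects the change only if a sum of independent terms is far from its mean.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix a $(-\varepsilon)$-solution with law $\mu$, an index $i^*$, and a path $\pi^*$ in the support of $\mu_{i^*}$.

\emph{Step 1: putting mass on the endpoints.} Replace $\mu_{i^*}$ by the point mass at $\pi^*$. For $j\ne i^*$, list $2T$ paths in the support of $\mu_j$ that attain the smallest and the largest value at each $t<T$. Mix $\mu_j$ with the uniform law on this list, giving the latter the weight $1/(4\gamma)$. Let $\xi$ have the resulting product law. By Lemma \ref{lem:basic}(c), the inequalities \eqref{eq:emb} tighten by at most $K/(4\gamma)+3K/n\le\varepsilon/2$. So $\xi$ is a $(-\varepsilon/2)$-solution. For $t<T$, both endpoints of the support of each $\xi_{t,j}$ have probability at least $\theta\triangleq1/(8\gamma T)$.

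\emph{Step 2: removing infinite bounds.} Replace infinite diagonal bounds by $\pm K$ and infinite off-diagonal bounds by $\pm\Lambda/n$, where $\Lambda\triangleq2K/\theta=16\gamma TK$. Let $\tilde\psi_i\le\psi_i$ correspond to the new bounds, which $f_t$ still satisfies. We claim that for all $q$ and $\zeta$,
\begin{equation}\label{eq:trunc}
f_{t,i}(q)+\E\tilde\psi_i\big((\xi_t)_{i:\zeta}-q\big)\ge\overline f_{t,i}(\zeta;\xi_t).
\end{equation}
Moving $q_i$ to $\zeta$ does not increase the left side. Suppose that $j\ne i$, $b_{ij}=\infty$, and $q_j$ lies at distance $r$ below the upper endpoint $u_j$ of $\xi_{t,j}$. Raising $q_j$ to $u_j$ increases $f_{t,i}$ by at most $Kr/n$. The term $\tilde\psi_{ij}(\xi_{t,j}-q_j)$ falls by $\Lambda r/n$ when $\xi_{t,j}=u_j$, and otherwise rises by at most $Kr/n$. The net change is at most $(2K-\theta\Lambda)r/n=0$. The case $a_{ij}=-\infty$ is symmetric. After these moves, $\tilde\psi_i$ and $\psi_i$ agree at all arguments that occur, which proves \eqref{eq:trunc}.

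\emph{Step 3: bending the vector field.} Draw $\xi$. For each $t$ and $i$, let $y$ be the point of $\xi_{t+1,i}-[\underline w_i,\overline w_i]$ nearest to $f_{t,i}(\xi_t)$. If $y=f_{t,i}(\xi_t)$, keep $\tilde f_{t,i}=f_{t,i}$. If $y$ is larger, define $\tilde f_{t,i}$ by \eqref{eq:cone} with $\tilde\psi_i$ and $x=\xi_t$. If $y$ is smaller, use the symmetric formula. Then $\tilde f_t\in\F$ is Lipschitz, and $\xi$ satisfies \eqref{eq:sys} for $\tilde f$.

\emph{Step 4: the change is not detected.} Fix $(t,q)$ and $i$. If $y>f_{t,i}(\xi_t)$, then $y=\xi_{t+1,i}-\overline w_i\le\overline f_{t,i}(\xi_{t,i};\xi_t)-\varepsilon/2$. Hence $\tilde f_{t,i}=f_{t,i}$ in a neighborhood of $q$, unless
\[
f_{t,i}(q)+\tilde\psi_i(\xi_t-q)\le\overline f_{t,i}(\xi_{t,i};\xi_t)-\varepsilon/2.
\]
Given $\xi_{t,i}$, the left side is a constant plus $n-1$ independent terms with ranges at most $\Lambda/n$. By \eqref{eq:trunc} and Proposition \ref{prop:hoef}, this event has probability at most
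\[
\exp\big(-\varepsilon^2n/(2\Lambda^2)\big)=\exp\big(-n/(512\gamma^4T^2)\big).
\]
Counting both directions, there are $2n|Q|$ such events. By \eqref{eq:budget}, some sample avoids them all. It is compatible with $Q$, and its path $i^*$ is $\pi^*$.
\end{proof}

\begin{rem}
Since $\tilde f=f$ near $Q$, evaluating derivatives does not help. Nor does randomization. Let an adaptive algorithm be correct with probability $2/3$ on every member of $\F$, and use at most one sixth of the budget \eqref{eq:budget}. Its run on $f$ is independent of $\xi$, so it coincides with its run on $\tilde f$ with probability at least $5/6$. Its output on $f$ thus covers any given value in Theorem \ref{thm:main}(ii) with probability at least $1/2$.
\end{rem}

\subsection{Unconstrained Systems}
Without constraints, both parts of Theorem \ref{thm:main} reduce to the single set $M^0_t$, even when there is no disturbance.

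\begin{cor}\label{cor:free}
Let Assumptions \ref{as:class} and \ref{as:diff} hold, with $\Omega_t=\R^n$ for $t\ge1$ and $d(\Omega_0)+d(W)\le1$. For each $\eta\in(0,1]$ there is $C_0$, depending only on $K$, $T$ and $\eta$, such that for $n\ge C_0$:
\begin{enumerate}[(i)]
\item some $Q$ with $|Q|\le n^{C_0}$ has $E_T(Q)\subseteq M^0_T+\eta\B$;
\item every $Q$ with $|Q|\le e^{n/C_0}$ has $M^0_T\subseteq E_T(Q)+\eta\B$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $c_t$ be a trajectory of $f$, and put $r_0=d(\Omega_0)$ and $r_{t+1}=6Kr_t+d(W)$. Apply Lemma \ref{lem:basic}(b) with $x'=q=c_t$. By induction, all $0$-solutions, and all sequences compatible with the evaluations at $c_t\pm r_te^i$, stay in
\begin{equation}\label{eq:crude}
c_t+r_t\B,\qquad r_t\le(7K)^t\big(d(\Omega_0)+d(W)\big).
\end{equation}
We may therefore use these boxes as $\Omega_t$ for $t\ge1$ in Theorem \ref{thm:main}. Take $D=2(7K)^T$ and $\varepsilon=\eta/D$. Let $h_0=0$ and $h_{t+1}=6Kh_t+\varepsilon$, so that $h_T\le\eta/2$.

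(i) Given an $\varepsilon$-solution $\xi$, put $\xi'_0=\xi_0$. Let $\xi'_{t+1,i}$ be the point nearest to $\xi_{t+1,i}$ in the nonempty interval that \eqref{eq:emb} prescribes for $\xi'$ with zero tolerance. The $i$-th path of $\xi'$ is a function of that of $\xi$, so $\xi'$ is a $0$-solution. Lemma \ref{lem:basic}(b) gives $\|\xi'_t-\xi_t\|\le h_t$. Hence $M^\varepsilon_T+\varepsilon\B\subseteq M^0_T+\eta\B$.

(ii) A $0$-solution for $W$ is a $(-\varepsilon)$-solution for $W+\varepsilon\B$. Apply Theorem \ref{thm:main}(ii) to the at most $2n|Q|$ points $(t,q\pm h_te^i)$ with $(t,q)\in Q$. We obtain a trajectory $x'$ of some $\tilde f$ that agrees with $f$ at these points, has disturbances in $W+\varepsilon\B$, and reaches any prescribed value of $\xi_{T,i}$.

Put $x_0=x'_0$, and suppose that $\|x_t-x'_t\|\le h_t$. By \eqref{eq:shift}, $\tilde f_{t,i}(x'_t)$ is within $6Kh_t$ of the interval \eqref{eq:env} for $x_t$ and $Q$. Choose the nearest value in that interval and the nearest disturbance in $W$. This defines $x_{t+1}$ with $\|x_{t+1}-x'_{t+1}\|\le h_{t+1}$. By Proposition \ref{prop:interp}, $x$ is compatible with $Q$.
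\end{proof}

\section{Comparison with Existing Inclusion Functions}
\subsection{Comparison with Remainder and Centered Forms}
For one step, the threshold has a closed form. Let $T=1$, $W=\{0\}$, $\Omega_0=[l,u]$ and $\Omega_1=\R^n$. Consider a row with $a_{ii}=b_{ii}=0$ and finite $a_{ij}<0<b_{ij}$ for $j\ne i$. Drop the index $i$ and the irrelevant variable $x_i$, and put
\[
q^*_j\triangleq\frac{b_ju_j-a_jl_j}{b_j-a_j},\qquad\kappa\triangleq\sum_jb_j(u_j-q_j^*).
\]
For $q\in[l,u]$, the maximum of $\psi(x-q)$ over $x\in[l,u]$ is $\kappa+\psi(q^*-q)$. One evaluation therefore gives the upper bound $f(q)+\kappa+\psi(q^*-q)$. The remainder form in \cite[Theorem 2]{ky} minimizes this over all vertices $q$. By \eqref{eq:class}, Baumann's point $q^*$ \cite{baumann} is at least as good.

\begin{prop}
In this setting, the upper endpoint of $M^0_1$ is $\check f(q^*)+\kappa$, where $\check f$ is the convex envelope of $f$ on $[l,u]$. It is certified by $n$ evaluations.
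\end{prop}
\begin{proof}
Since $\psi$ is convex, it suffices to consider laws with $\xi_j\in\{l_j,u_j\}$. Let $p_j$ be the probability of $u_j$. On $[l,u]$,
\[
\E\psi(\xi-q)=\textstyle\sum_j\big(p_jb_j(u_j-q_j)+(1-p_j)a_j(l_j-q_j)\big)
\]
is affine in $q$, so $f$ may be replaced by $\check f$ in \eqref{eq:mf}. By the minimax theorem, the endpoint is $\min_q\{\check f(q)+\kappa+\psi(q^*-q)\}$.

The minimum is attained at $q^*$, because $\check f$ inherits \eqref{eq:class}. Indeed, an entry of the barycenter of a convex combination can be changed by moving that entry of all its points toward the same face.

By Carath\'eodory's theorem, $\check f(q^*)$ is attained by a combination of at most $n$ points $q$. The corresponding average of the bounds $f(q)+\psi(x-q)$ is convex in $x$ and equals $\check f(q^*)+\kappa$ at every vertex.
\end{proof}

\subsection{Optimality of the Tight Embedding for Sign-Stable Systems}
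If only signs are known, then $H=0$ in \eqref{eq:closed} and only the supports matter. This suggests that the classical embedding cannot be improved. We prove this directly, which also covers time-invariant systems, continuous time and sparser networks.

Consider $x^+=f(x)+w$ on $[0,T]$, with $x_0\in\Omega_0$ and $w\in W$, where $x^+$ is the next state or the derivative. Let $f$ be Lipschitz. Suppose that, for some $K\ge1$, signs $\sigma_{ij}$, weights $\lambda_{ij}$ and a \emph{degree} $m$,
\begin{equation}\label{eq:jss}
\begin{gathered}
0\le\sigma_{ij}\partial_jf_i\le\lambda_{ij}\le K/m\quad(j\ne i),\\
\textstyle\sum_{j\ne i}\lambda_{ij}\le K,\qquad|\partial_if_i|\le K.
\end{gathered}
\end{equation}
In discrete time, suppose also that $\partial_if_i\ge0$. The tight embedding \cite{muller,yangtight,abatetight} starts from $[l(0),u(0)]=\Omega_0$ and reads
\[
u_i^+=f_i(v^{i,1})+\overline w_i,\qquad l_i^+=f_i(v^{i,-1})+\underline w_i.
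\]
Here $v^{i,\pm1}_j$ equals $u_j$ if $\pm\sigma_{ij}=1$ and $l_j$ otherwise, with $\sigma_{ii}\triangleq1$. For $s\in\{\pm1\}^n$, let $\xi^s(t)$ be the corner whose $j$-th entry is $u_j(t)$ if $s_j=1$ and $l_j(t)$ otherwise.

Let $\|u(t)-l(t)\|\le D$ on $[0,T]$, and fix $\delta>0$. In discrete time, put $\T=\{0,\dots,T\}$ and $L=(3K)^T$. In continuous time, let $V>0$ bound $\|\dot l\|$ and $\|\dot u\|$, let $\T$ be a grid of $[0,T]$ with spacing at most $\delta/(5KV)$, and put $L=2Te^{3KT}$.

\begin{thm}[The Wrapping Effect Is Unavoidable]\label{thm:jss}
In this setting, let $Q\subset\R^n$ satisfy
\[
2n|\T|\big(|Q|+|\T|\big)<\exp\Big(\frac{\delta^2m}{2K^2D^2}\Big).
\]
Then, for more than half of all $s$, there is a time-invariant Lipschitz $\tilde f$ that satisfies the same sign conditions, agrees with $f$ near $Q$, and has a trajectory within $L\delta$ of $\xi^s(t)$ on all of $[0,T]$. Hence no valid method based on the signs and on $Q$ improves any bound $l_i(t)$ or $u_i(t)$ by more than $L\delta$.
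\end{thm}
\begin{proof}
Draw $s$ uniformly, and write $\xi=\xi^s$ and $y_i(t)=f_i(v^{i,s_i}(t))$. Then $\xi^+=y+w$ for a constant vertex $w$ of $W$. Let
\[
\tilde\psi_i(x)\triangleq K|x_i|+2\textstyle\sum_{j\ne i}\lambda_{ij}[\sigma_{ij}x_j]_+,
\]
with $[x_i]_+$ in place of $|x_i|$ in discrete time. If $s_i=1$, define
\begin{equation}\label{eq:bend}
\tilde f_i(x)\triangleq\max\Big\{f_i(x),\max_{t\in\T}\big(y_i(t)-\delta-\tilde\psi_i(\xi(t)-x)\big)\Big\}.
\end{equation}
If $s_i=-1$, use minima and $y_i(t)+\delta+\tilde\psi_i(x-\xi(t))$; this case is symmetric. The field $\tilde f$ has the required signs and is $3K$-Lipschitz.

Condition on $s_i=1$. For $j\ne i$, the whole path $\xi_j$ equals $v^{i,1}_j$ with probability $1/2$. The factor $2$ in $\tilde\psi_i$ and \eqref{eq:jss} then give, for all $q$, $t$ and $t'$,
\begin{align}
\E\tilde\psi_i(\xi(t)-q)&\ge y_i(t)-f_i(q),\label{eq:m1}\\
\E\tilde\psi_i(\xi(t)-\xi(t'))&\ge y_i(t)-y_i(t').\label{eq:m2}
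\end{align}
In both sums the $j$-th term has range at most $2\lambda_{ij}D$, and $\sum_{j\ne i}\lambda_{ij}^2\le K^2/m$. So each sum falls at least $\delta$ below its mean with probability at most $\exp(-\delta^2m/(2K^2D^2))$. With probability above $1/2$, this happens for no $i$, no $q\in Q$ and no $t,t'\in\T$.

In that case, \eqref{eq:m1} shows that $\tilde f_i=f_i$ near $Q$. Since $f_i(\xi(t'))\le y_i(t')$, \eqref{eq:m2} shows that $y_i(t')-\delta\le\tilde f_i(\xi(t'))\le y_i(t')$ for $t'\in\T$. In continuous time, the error grows by at most $\delta$ between grid points, because $\tilde f_i(\xi(\cdot))-y_i(\cdot)$ is $5KV$-Lipschitz. Thus $\xi$ solves $x^+=\tilde f(x)+w$ with a defect of at most $\delta$ in discrete time and $2\delta$ in continuous time. Gr\"onwall's inequality gives the distance $L\delta$.

Finally, a set containing more than half of all sign vectors contains both signs in every position.
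\end{proof}

For fixed $K,D,V,T,\delta$ and $m\gg\log n$, any improvement thus costs $e^{\Omega(m)}$ evaluations. The field $\tilde f$ has $|\partial_j\tilde f_i|\le2\lambda_{ij}$ for $j\ne i$, so the conclusion persists if these magnitude bounds are also known.

\subsection{Methods that Read a Program for the Vector Field}
Natural inclusion functions inspect a formula for $f$, and so lie outside Theorem \ref{thm:jss}. No efficient method can exploit such access for all programs that compute $f$.

\begin{prop}\label{prop:np}
Fix rational $K,D,\eta>0$ and a horizon $T$. For each $n$, let $f^n$ be a discrete-time system as in Theorem \ref{thm:jss} with $\lambda_{ij}=K/n$. Assume that $\Omega_0$, $W$, $\sigma$ and the values of $f^n$ at rational points are rational and computable in polynomial time. Suppose that a polynomial-time algorithm, given $\Omega_0,W,\sigma$ and a polynomial-time program,
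\begin{enumerate}[(a)]
\item returns a valid upper bound on $x_{T,1}$ whenever the program computes a Lipschitz field with signs $\sigma$, and
\item returns less than $u_1(T)-\eta$ whenever it computes $f^n$.
\end{enumerate}
Then $\mathrm{NP}=\mathrm{RP}$.
\end{prop}
\begin{proof}
We use two known results. First, $\mathrm{NP}=\mathrm{RP}$ follows if a randomized polynomial-time test rejects all unsatisfiable formulas and accepts uniquely satisfiable ones with constant probability \cite{vv}. Second, for each fixed $\tau>0$ there are codes $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^n$, with $n$ polynomial in $k$, for which one can, in polynomial time, encode and list all codewords whose inner product with a given word is at least $\tau n$ \cite{stv}.

Fix a rational $\delta<\eta/L$ and put $\tau=\delta/(KD)$. Given a formula in $k$ variables, draw $r\in\{\pm1\}^n$ uniformly and let $s(z)$ be the entrywise product of $r$ and $\mathrm{Enc}(z)$. Let $\tilde f^s$ be the field \eqref{eq:bend}.

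By \eqref{eq:m1}, $\tilde f^s(x)\ne f^n(x)$ implies one of $2n|\T|$ inequalities $\sum_jc_js_j\ge\delta$, whose coefficients are computable from $x$ and satisfy $|c_j|\le KD/n$. The vector $nc/(KD)$ is the average of the words $(\operatorname{sgn}(c_j-\theta))_j$ over $|\theta|\le KD/n$, and there are at most $n+1$ such words. One of them has inner product at least $\tau n$ with $s$. We can therefore compute a list containing every $z$ with $\tilde f^{s(z)}(x)\ne f^n(x)$.

On input $x$, our program forms this list. It returns $\tilde f^{s(z)}(x)$ if a listed $z$ satisfies the formula, and $f^n(x)$ otherwise. For an unsatisfiable formula it computes $f^n$, so (b) applies. If $z^*$ is the only solution, it computes $\tilde f^{s(z^*)}$, and $s(z^*)$ is uniform. By the proof of Theorem \ref{thm:jss} with $Q=\emptyset$, this field reaches $x_{T,1}>u_1(T)-\eta$ with probability at least $1/2-o(1)$, and then (a) applies. Comparing the returned bound with $u_1(T)-\eta$ is the required test.
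\end{proof}
These programs are contrived. The proposition does not exclude gains from a particular well-structured formula.

\section{Applications to Reachability and Interval Observer Design}
We now turn to Problem \ref{pr:2}. Consider, for all $t\ge0$,
\[
x_{t+1}=f(x_t)+w_t,\qquad y_t=Cx_t+v_t,
\]
with $x_0\in\Omega_0$, $w_t\in W$ and $\|v_t\|\le\overline v$. The time-invariant $f$ satisfies Assumptions \ref{as:class} and \ref{as:diff}. The known matrix $C$ has at most $n$ rows, with entries of modulus at most $K/n$. Reachability is the case $C=0$.

The plant is \emph{$(c,\rho)$-detectable} if any two sequences $z_{t+1}=f(z_t)+p_t$ and $z'_{t+1}=f(z'_t)+p'_t$ satisfy
\begin{multline}\label{eq:ioss}
\|z_t-z'_t\|\le c\rho^t\|z_0-z'_0\|\\+c\sum_{k<t}\rho^{t-1-k}\big(\|p_k-p'_k\|+\|C(z_k-z'_k)\|\big).
\end{multline}
Let $\alpha_{ij}$ and $\beta_{ij}$ be the essential infimum and supremum of $\partial_jf_i$. The \emph{slack matrix} has $S_{ii}\triangleq\max(|\alpha_{ii}|,|\beta_{ii}|)$ and
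\[
S_{ij}\triangleq\min(\beta_{ij}-a_{ij},\ b_{ij}-\alpha_{ij}),\quad j\ne i.
\]
For $f(x)=Ax$, this is the distance from $A_{ij}$ to its nearer bound.

\begin{thm}[Slack Condition]\label{thm:slack}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\|S\|\le\rho<1$, and let the plant be $(c,\rho)$-detectable. Then there is an interval observer, valid for all of $\F$, that uses at most $n^{C_1}$ evaluations and operations per step and whose intervals $X_t$ satisfy, for this plant,
\[
d(X_t)\le C_1\big(2^{-t/C_1}d(\Omega_0)+d(W)+\overline v\big).
\]
The constant $C_1$ depends only on $K$, $c$ and $\rho$.
\item Let $f(x)=Ax$ with $0\le A_{ii}\le1$, and let every row sum of $S$ be at least $1+3\delta$, where $\delta>0$. Let $Q\subset\R^n$ be nonempty, with $2n^2|Q|<\exp(\delta^2n/(8K^2))$. Then some $s\in\{\pm1\}^n$ and some time-invariant $\tilde f\in\F$ that agrees with $f$ on $Q$ satisfy
\begin{gather*}
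\tilde f(\tau s)=(1+\delta)\tau s,\quad\forall\tau\ge0,\\
\|Cs\|\le\chi_n\triangleq K\sqrt{2\log(8n)/n}.
\end{gather*}
\end{enumerate}
\end{thm}
\begin{proof}
(i) For $j\ne i$, keep only a bound that attains the minimum in $S_{ij}$. This enlarges $\F$ and makes the bounds one-sided, with $|\partial_jg_i|\le S_{ij}$ in \eqref{eq:closed}. Append $Cx_t$ to the state at time $t+1$, constrained to be within $\overline v$ of $y_t$. The new Jacobian entries are known, so we include them in $H$ and they do not contribute to $g$. The constant $K$ at most doubles.

Work in blocks of $T$ steps. Let a block start at time $0$ from an interval of diameter $d_0$, and put $\omega=d(W)$. If $d_0+\omega=0$, the state is known exactly. Otherwise, output the boxes \eqref{eq:crude} within the block. At its end, run Algorithm \ref{alg} on these boxes, intersected with the measurement constraints. The checks of Remark \ref{rem:sound} make both steps valid for all of $\F$.

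Let $\xi$ be the $x$-part of an $\varepsilon$-solution, with support diameter $d_t$ and mean $z_t$. By \eqref{eq:closed}, $d_{t+1}\le\rho d_t+\omega+2\varepsilon$, so
\[
d_t\le\rho^td_0+(\omega+2\varepsilon)/(1-\rho).
\]
Since $f(z_t)=g(z_t)+Hz_t$, \eqref{eq:closed} also shows that $z_{t+1}-f(z_t)$ is within $\rho d_t+\varepsilon$ of $W$, and that $\|Cz_t-y_t\|\le\overline v+\varepsilon$. Compare $z$ with the true state through \eqref{eq:ioss}. The returned interval then satisfies
\[
d(X_T)\le2\big(c(T+1)+1\big)\rho^Td_0+C_2(\omega+\overline v+\varepsilon),
\]
where $C_2\ge1$ depends only on $c$ and $\rho$.

Choose $T$ so that the coefficient of $d_0$ is at most $1/4$, and put $\varepsilon=(d_0+\omega)/(4C_2)$. Each block gives $d(X_T)\le d_0/2+(C_2+1)(\omega+\overline v)$. By \eqref{eq:crude}, we may take $D$ proportional to $d_0+\omega$, so $\gamma$ depends only on $K$, $c$ and $\rho$. Theorem \ref{thm:main}(i) bounds the cost, and iterating over blocks gives the estimate.

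(ii) For $q\in Q$, the vectors with entries $\omega_j=\operatorname{sgn}(q_j)\mathbf 1_{\{|q_j|>\theta\}}$, $\theta\ge0$, take at most $n$ nonzero values. Note that $S_{ij}\le2K/n$ for $j\ne i$. Draw $s$ uniformly. By Proposition \ref{prop:hoef}, with probability above $1/2$,
\begin{equation}\label{eq:pat}
\textstyle\sum_{j\ne i}S_{ij}s_j\omega_j\le\delta
\end{equation}
for all rows and all these vectors. With probability at least $1/2$, $\|Cs\|\le\chi_n$ and $|\sum_{j\ne i}A_{ij}s_j|\le\chi_n$ for all $i$. Fix $s$ with both properties. The condition on $|Q|$ implies $\chi_n\le\delta$. Therefore $k_i\triangleq1+\delta-s_i(As)_i$ lies in $[0,\sum_{j\ne i}S_{ij}-\delta]$. Define
\[
\tilde f_i(x)\triangleq(Ax)_i+s_i\sup_{\tau\ge0}\Big[\tau k_i-\sum_{j\ne i}S_{ij}|x_j-\tau s_j|\Big]_+.
\]
The added term does not depend on $x_i$ and has slope at most $S_{ij}$ in $x_j$, so $\tilde f\in\F$. At $x=\tau s$ the supremum equals $\tau k_i$, which gives $\tilde f(\tau s)=(1+\delta)\tau s$.

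For $q\in Q$ and $\tau>0$, let $\bar\omega_j$ be $q_j/\tau$ clipped to $[-1,1]$. Then $|q_j-\tau s_j|\ge\tau(1-s_j\bar\omega_j)$. The vector $\bar\omega$ is the average of the above vectors over $\theta\in[0,\tau]$, so it satisfies \eqref{eq:pat}. The supremum thus vanishes at $q$.
\end{proof}

In case (ii), suppose that $0\in W$, $\tau\B\subseteq\Omega_0$ and $y\equiv0$. A valid observer that has evaluated $f$ only on $Q$ must cover the state $\tau(1+\delta)^ts$ as long as its norm is at most $\overline v/\chi_n$. This level is of order $\overline v\sqrt{n/\log n}$. The dimension-free estimate in (i) is therefore impossible at polynomial cost, however stable $A$ is. For such linear plants, if they are detectable and $S$ has equal row sums, the dividing line is $\|S\|=1$, and the farther bound on each entry plays no role.

\section{Example}
Let $B$ be a symmetric conference matrix, i.e., one with zero diagonal, other entries $\pm1$, and $B^2=(n-1)I$. Paley's construction provides one whenever $n-1$ is a prime congruent to $1$ modulo $4$. Fix $k>1$, let $n-1\ge4k^2$, and take
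\[
A=\frac{k}{n-1}B,\quad\Omega_0=\B,\quad W=\{0\},\quad C=0.
\]
The true reachable set after two steps is $\frac{k^2}{n-1}\B$, and $\|A^t\|\le2k\,2^{-t}$. Suppose that the diagonal is known and the other bounds are $A_{ij}\pm p/(n-1)$, with $0<p\le k$. These bounds are sign-stable, so the remainder-form and tight embeddings both return $k^t\B$, whatever the value of $p$.

The row sums of $S$ equal $p$. For $p<1$, the divergence is a defect of the method, and Theorem \ref{thm:slack}(i) gives tractable enclosures that shrink to zero. For $p>1$, Theorem \ref{thm:slack}(ii) shows that excluding exponential growth takes $e^{\Omega(n)}$ evaluations. If only the signs are known, Theorem \ref{thm:jss} shows that, for each fixed $t$, even a fixed improvement on $k^t\B$ takes $e^{\Omega(n)}$ evaluations.

\section{Conclusion and Future Work}
For diffusely coupled networks, a mean-field embedding system separates the enclosures that polynomially many evaluations can certify from those that need exponentially many. With sign information alone and a large degree, the classical embedding already lies on this boundary. Polytopes, subdivision and redundant variables can then help only if they bring new information about the vector field, such as higher-order bounds or symbolic cancellations.

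Several limitations remain. The degree of the polynomial in Theorem \ref{thm:main}(i) grows with the horizon and the accuracy, so Algorithm \ref{alg} establishes attainability and is not yet a practical method. For two-sided bounds, the best anchors require global optimization. The general converse uses time-varying fields, and we have treated time-invariant ones only in Theorems \ref{thm:jss} and \ref{thm:slack}. Networks that mix strong and weak links are not covered.

\end{document}
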